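# Subexponential Asymmetric Learning in Episodic POMDPs with a Policy-Sufficient Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric reinforcement learning uses the hidden state during training to produce an agent that acts without it. The optimality guarantees behind asymmetric DQN require tables over complete histories, whereas practical agents compress their history into a memory. We study episodic POMDPs with finitely many states and actions under one assumption: a given finite recurrent memory determines an optimal action at every reachable history. The memory need not predict values, rewards, observations, or states.

We develop an algorithm that sees the states after each episode. For horizon $H$, boundedly many actions and memory states, and polynomially many hidden states, it learns a near-optimal policy in time $2^{O(\sqrt{H\log H})}$. Without the states, $\Omega(2^H)$ episodes are necessary. Under the randomized Exponential Time Hypothesis, the exponent $\sqrt{H\log H}$ is optimal up to a constant factor, and so are the exponents in the algorithm's trade-off between episodes and computation. This holds even though the same problems are solvable in polynomial time from an exact model, and from polynomially many episodes given unlimited time.

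## 1 INTRODUCTION

An agent trained in simulation can consult information that will be missing once it is deployed. In partially observable reinforcement learning (PORL), this information is usually the environment state, and methods that exploit it are called *asymmetric*. Baisero et al. [2022] gave value-based asymmetric methods a foundation by pairing a history-state value function $U$, which evaluates actions, with a history value function $Q$, which selects them. They proved optimality for tabular methods, including *Asymmetric Action-Value Iteration* (AAVI), and derived *Asymmetric DQN* (ADQN) from them.

Those guarantees show no advantage over symmetric methods. Baisero et al. attribute the practical advantage to the history representation: values that also depend on the state can remain meaningful when the representation is poor. This raises a precise question. Suppose the representation retains just enough to *execute* an optimal policy. How much does privileged information help to *learn* one?

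Exact dynamic programming suggests that it removes the difficulty altogether, since one backward pass of AAVI over such a representation returns an optimal policy. However, that pass can enlarge errors exponentially in the horizon, so its success says little about learning from data.

Our goal is to determine the cost of this learning problem. We start from exact AAVI and control its error growth by planning in blocks of $k$ steps against specially chosen replay distributions, which yields *Block AAVI*. We then add exploration. Let $N$ be the number of memory-state pairs and $K$ the number of memory-action pairs. Up to polynomial factors, the resulting learner uses

$$
(2N)^{6\lceil H/k\rceil}\ \text{episodes}\qquad\text{and}\qquad K^{k}\ \text{additional time},
$$

for any $k\le H$ (Theorem 4.6). Balancing the two gives a running time exponential in $\sqrt{H\log K\log(2N)}$. Finally, we prove that under the randomized Exponential Time Hypothesis this trade-off is optimal up to constants in the exponents, for two actions, one memory state, and polynomially many hidden states (Theorem 5.3). We know of no earlier subexponential algorithm for this class, which places no observability, coverage, or action-gap condition on the environment.

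## 2 RELATED WORK

Asymmetric critics were introduced by Pinto et al. [2018] and given a history-state form by Baisero and Amato [2022]. Lee et al. [2023] show that states revealed in hindsight make finite POMDPs learnable from polynomially many episodes, but assume an optimal POMDP planner. Cai et al. [2024] obtain polynomial time under a deterministic filter condition and quasi-polynomial time under observability; these conditions restrict the environment, require no given memory, and are incomparable to ours. Lambrechts et al. [2025] show that an asymmetric critic removes an aliasing term from actor-critic bounds, which retain concentrability and approximation terms. Louette et al. [2026] study critics on memory-state pairs.

In state abstraction, our assumption is the analogue of $\pi^*$-irrelevance, the weakest notion in the hierarchy of Li et al. [2006]. McCallum [1995] observed that a memory can suffice to represent an optimal policy without sufficing to learn it by value iteration. Polynomial guarantees are known under the stronger requirement that the abstraction preserves $Q^*$ [Dong et al., 2019].

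Our backward pass is a form of Policy Search by Dynamic Programming (PSDP) [Bagnell et al., 2003], which Krishnamurthy et al. [2025] show can fail when only the optimal policy is representable. Barycentric spanners and their determinant algorithm are due to Awerbuch and Kleinberg [2004]. Golowich et al. [2022] use them to explore observable POMDPs, and Mhammedi et al. [2023] combine them with PSDP in low-rank MDPs. Our handling of unknown transitions follows Kearns and Singh [2002].

Planning without observations is NP-hard [Papadimitriou and Tsitsiklis, 1987], as is optimizing memoryless policies [Littman, 1994]. These results do not apply under our assumption, which makes exact planning easy. Our lower bound uses the fingerprinting idea behind one-way verifiers [Lipton, 1990, Condon, 1993]; its new ingredient is a cascade that makes the hidden solution optimal after *every* history. Kane et al. [2022] prove a computational-statistical gap for linear value functions, and Daniely et al. [2013] prove a trade-off between data and time in supervised learning.

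## 3 BACKGROUND

Section 3.1 defines the control problem, Section 3.2 the memory, and Section 3.3 the learning protocol. Section 3.4 introduces operator notation.

### 3.1 POMDPS

An episodic POMDP has time steps $t=0,\dots,H-1$, a finite state space $\mathcal S$, a finite action space $\mathcal A$ with $|\mathcal A|\ge2$, a countable observation space, and an initial state distribution. Given $(t,s,a)$, the next state, the observation, and a reward are drawn independently of the past. Rewards lie in $\{0,1\}$ and have mean $R_t(s,a)$. Rewards in $[0,1]$ reduce to this case by randomized rounding.

A history $h$ is a sequence of actions and observations. It is *reachable* if some policy generates it with positive probability. We write $V^\pi(h)$ for the expected remaining reward of a history-based policy $\pi$, and $J(\pi)$ for its value at the empty history. The corresponding optimal values are $V^*$, $Q^*$, and $J^*$. A policy is *$\varepsilon$-optimal* if $J(\pi)\ge J^*-\varepsilon$.

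### 3.2 MEMORIES

A *memory* consists of a finite set $\mathcal Z$, an initial element $z_0$, and updates $z_{t+1}=\phi_t(z_t,a_t,o_t)$. A *memory policy* chooses its action from $(t,z_t)$. When $|\mathcal Z|=1$, it is a fixed action sequence.

**Definition 3.1** (Sufficiency). A memory is *$\eta$-sufficient* if some deterministic memory policy $\pi^\circ$ satisfies $V^{\pi^\circ}(h)\ge V^*(h)-\eta$ at every reachable history $h$. It is *sufficient* if this holds with $\eta=0$.

The pair $x=(z,s)$ is a controlled Markov process on $\mathcal X\doteq\mathcal Z\times\mathcal S$. We denote its initial law by $b$, its transitions by $P_t(x'\mid x,a)$, and its mean rewards by $R_t(x,a)$.

**Notation** Throughout, $N\doteq|\mathcal Z||\mathcal S|$ and $K\doteq|\mathcal Z||\mathcal A|$.

### 3.3 LEARNERS

A learner is given $\mathcal S$, $\mathcal A$, $H$, and the memory, whose updates take unit time. It runs episodes and sees their actions, observations, and rewards. An *asymmetric* learner also sees the states when each episode ends, whereas a *symmetric* learner never does. The output is a history-based policy that can be executed within the learner's time bound.

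### 3.4 OPERATOR NOTATION

Fix a block length $k\le H$, and let

$$L\doteq\lceil H/k\rceil,\qquad \Lambda\doteq(2N)^L .$$

We divide time into consecutive blocks $j=0,\dots,L-1$ of length $k$, the last possibly shorter. A *window* is the sequence of memory states and actions since the current block began. A *block rule* $\sigma$ maps windows to actions, and a *block policy* has one rule per block. Every deterministic memory policy, including $\pi^\circ$, is a block policy.

A *model* consists of an initial law $\hat b$ and, for each triple $(t,x,a)$, either a transition law $\hat P_t(\cdot\mid x,a)$ with a mean reward $\hat R_t(x,a)\in[0,1]$, or the mark *unknown*. At an unknown triple the process *escapes*, ending with no further reward. We write $\hat J(\pi)$ for the return of a block policy in the model.

In a model, a rule $\sigma$ has a substochastic matrix $P^\sigma$ from the start of its block to the end, a column vector $r^\sigma$ of expected rewards, and a column vector $e^\sigma\doteq\mathbf 1-P^\sigma\mathbf 1$ of escape probabilities. Measures on $\mathcal X$ are row vectors.

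## 4 ASYMMETRIC PORL WITH A SUFFICIENT MEMORY

Section 4.1 examines exact AAVI over a memory. Section 4.2 presents Block AAVI, which tolerates errors, and Section 4.3 turns it into a learning algorithm.

### 4.1 AAVI OVER A MEMORY

Let $\mu_t$ be the law of $x_t$ under uniformly random actions. Replacing histories by memory states in AAVI gives the following backward pass, starting from $U_H=0$:

$$U_t(x,a)\leftarrow R_t(x,a)+\sum_{x'=(z',s')}P_t(x'\mid x,a)\,U_{t+1}(x',\pi_{t+1}(z')),\tag{1}$$

$$Q_t(z,a)\leftarrow\sum_s\mu_t(z,s)\,U_t((z,s),a),\qquad \pi_t(z)\leftarrow\operatorname*{argmax}_aQ_t(z,a).\tag{2}$$

The next statement is the usual PSDP argument.

**Proposition 4.1** (Exact Optimality). *If the memory is sufficient, Equations (1) and (2) compute an optimal policy from the exact model $(b,P,R)$ in polynomial time.*

*Proof.* Suppose $\pi$ is optimal at all reachable histories after time $t$. Then $Q_t(z,a)=\sum_h\Pr(h)\,Q^*(h,a)$, where the sum runs over reachable histories of length $t$ with memory $z$, and every weight is positive. The action $\pi^\circ_t(z)$ maximizes every term, so any maximizer of the sum does too. Backward induction completes the proof. □

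**Limitations** This guarantee is fragile, as the following example in the spirit of Krishnamurthy et al. [2025] shows. Take actions $\{0,1\}$, one observation, and one memory state. The hidden state $s$ is the previous action, initially uniform. Mean rewards are one minus the following costs, where $w_t=(2/3)^t$. Action 1 costs $w_t/20$ if $s=1$ and $11w_t/20$ if $s=0$. Action 0 is free, except at the last step, where it costs $\eta\doteq w_{H-1}/2$. Always playing 0 shows that the memory is $\eta$-sufficient.

Action 1 has average cost $0.3w_t$, so AAVI selects it at the last step. At each earlier step, playing 0 would raise the next cost by $w_{t+1}/2=w_t/3$, so AAVI again selects 1. It loses at least $0.3-\eta$, although $\eta$ is exponentially small and both states are perfectly covered.

### 4.2 BLOCK AAVI

We make two changes. The first is to let $U$ and $Q$ depend on the current window, so that the history is compressed only once per block.

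**Lemma 4.2** (Block Planning). *Given a rational model, a rational measure $d\ge0$, a rational vector $v$, and $\lambda\in\{0,1\}$, a rule maximizing $d(\lambda r^\sigma+P^\sigma v)$ can be computed, along with $P^\sigma$ and $r^\sigma$, in time $K^k$ times a polynomial in the input size (proof in Appendix A.1).*

The second is to replace $\mu_t$ by a few occupancy measures that span the others with small coefficients. Fix a rational tolerance $\xi\in(0,1]$.

**Lemma 4.3** (Replay Spanner). *Let $\mathcal D$ be a set of at most $N$ rational subprobability measures, and let $\mathcal C=\{dP^\sigma: d\in\mathcal D,\ \sigma\text{ a rule for a given block}\}$. With $\mathrm{poly}(N,\log(1/\xi))$ calls to Lemma 4.2, one can find $\mathcal D'\subseteq\mathcal C$ with $|\mathcal D'|\le N$ such that every $v\in\mathcal C$ has the form*

$$v=\sum_{d'\in\mathcal D'}c_{d'}d'+w,\qquad |c_{d'}|\le2,\quad\|w\|_1\le2N\xi\tag{3}$$

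*(proof in Appendix A.2).*

**Algorithm 1** Block AAVI

> **Require:** a model, block length $k$, tolerance $\xi$.
>
> 1. Set $\mathcal D_0\leftarrow\{\hat b\}$.
> 2. For $j=0,\dots,L-2$, obtain $\mathcal D_{j+1}$ from $\mathcal D_j$ by Lemma 4.3.
> 3. Set $u_L\leftarrow0$.
> 4. For $j=L-1,\dots,0$, choose $\sigma_j$ maximizing $\sum_{d\in\mathcal D_j}d(r^\sigma+P^\sigma u_{j+1})$, and set $u_j\leftarrow r^{\sigma_j}+P^{\sigma_j}u_{j+1}$.
> 5. Return $\hat\pi=(\sigma_0,\dots,\sigma_{L-1})$.

Each $d\in\mathcal D_j$ is the model's occupancy at the start of block $j$ under some sequence of earlier rules. We store that sequence as $\tau_d$.

**Theorem 4.4** (Block AAVI Stability). *Suppose the memory is $\eta$-sufficient and $|\hat J(\pi)-J(\pi)|\le\zeta$ for every block policy $\pi$. Then Algorithm 1 returns a policy with*

$$J^*-J(\hat\pi)\le3\Lambda(\eta+2\zeta)+\Lambda^2H\xi .$$

*Proof.* Let $\sigma^\circ_j$ be the rules of $\pi^\circ$, and let $u^\circ_j$ be its value vector in the model at the start of block $j$. Define

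$$\Delta_j\doteq u_j^\circ-u_j,\qquad G_j\doteq\sum_{d\in\mathcal D_j}|d\Delta_j|,\qquad\beta\doteq\eta+2\zeta .$$

We have $\|\Delta_j\|_\infty\le H$ and $\Delta_L=0$, and we set $G_L=0$.

First, no term $d\Delta_j$ is very negative. Write $\tau_d\pi$ for the block policy that follows $\tau_d$ and then $\pi$. Every history reached by $\tau_d$ satisfies $V^{\pi^\circ}(h)\ge V^*(h)-\eta$, so $J(\tau_d\pi^\circ)\ge J(\tau_d\hat\pi)-\eta$. Therefore

$$d\Delta_j=\hat J(\tau_d\pi^\circ)-\hat J(\tau_d\hat\pi)\ge-\beta,\qquad\text{and so}\qquad G_j\le\sum_{d\in\mathcal D_j}d\Delta_j+2N\beta.\tag{4}$$

Second, $\sigma^\circ_j$ is a candidate in step 4, which gives

$$\sum_{d\in\mathcal D_j}d\Delta_j\le\sum_{d\in\mathcal D_j}dP^{\sigma_j^\circ}\Delta_{j+1}\le N\,(2G_{j+1}+2NH\xi).\tag{5}$$

The last inequality applies Equation (3) to each $dP^{\sigma^\circ_j}$, and is trivial for $j=L-1$.

Equations (4) and (5) give $G_j\le2N(G_{j+1}+NH\xi+\beta)$. Since $\sum_{i=1}^L(2N)^i\le2\Lambda$, we obtain $G_0\le2\Lambda(NH\xi+\beta)$. Finally, using $2N\le\Lambda$,

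$$J^*-J(\hat\pi)\le\eta+2\zeta+\hat b\Delta_0\le\beta+G_0\le3\Lambda\beta+\Lambda^2H\xi.\qquad\square$$

**Why Block AAVI?** Maximizing a sum of values ordinarily says little about the individual terms, because gains on some can hide losses on others. Sufficiency rules out the gains, since nothing improves appreciably on $\pi^\circ$ after any prefix. A small sum therefore forces every term to be small, and the spanner transfers this to the unknown occupancy of $\pi^\circ$. The transfer costs a factor of $2N$, which is paid once per block.

### 4.3 LEARNING FROM EPISODES

It remains to learn a model that is accurate for all block policies. Privileged states make $P$ and $R$ estimable by counting, and the stored sequences $\tau_d$ provide the exploration. Set $\rho\doteq\xi/(4H)$. We call a model *accurate* if $\|\hat b-b\|_1\le\rho$ and, at every known triple, $\|\hat P-P\|_1\le\rho$ and $|\hat R-R|\le\rho$.

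**Lemma 4.5** (Exploration Certificate). *Let the model be accurate, and let the sets $\mathcal D_j$ come from Algorithm 1.*

*(a) If $de^\sigma>\xi$ for some $j$, some $d\in\mathcal D_j$, and some rule $\sigma$ for block $j$, then following $\tau_d$ and $\sigma$ in the POMDP visits an unknown triple with probability at least $\xi/2$.*

*(b) Otherwise, $|\hat J(\pi)-J(\pi)|\le4H\Lambda\xi$ for every block policy $\pi$ (proof in Appendix A.3).*

**Algorithm 2** Block AAVI with Exploration

> **Require:** block length $k$, rational $\varepsilon,\delta\in(0,1)$.
>
> 1. Set $\xi\leftarrow\varepsilon/(25H\Lambda^2)$ and $M\leftarrow\lceil(N/\rho)^2\ln(12N^2|\mathcal A|H/\delta)\rceil$.
> 2. Estimate $\hat b$ from $M$ episodes, and mark every triple unknown.
> 3. Run steps 1 and 2 of Algorithm 1.
> 4. Use Lemma 4.2 to look for $d$ and $\sigma$ with $de^\sigma>\xi$. If there are none, finish Algorithm 1 and return its policy.
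> 5. Run episodes with $\tau_d$, then $\sigma$, then a fixed action, until some unknown triple has been visited $M$ times in total since step 2.
> 6. Make each such triple known, using the empirical means of its first $M$ samples, and go to step 3.

**Theorem 4.6** (Subexponential Learning). *Suppose the memory is $\eta$-sufficient, and let $1\le k\le H$. With probability at least $1-\delta$, Algorithm 2 returns an $(\varepsilon+3\Lambda\eta)$-optimal policy after*

$$O\!\left((2N)^{6\lceil H/k\rceil}\cdot\frac{N^3|\mathcal A|H^6}{\varepsilon^3}\log\frac{N|\mathcal A|H}{\delta}\right)$$

*episodes. It uses polynomial time per episode and $K^k\,\mathrm{poly}(N,|\mathcal A|,H,1/\varepsilon,\log(1/\delta))$ further time. In particular, for a sufficient memory and a suitable $k$, it returns an $\varepsilon$-optimal policy in total time*

$$\exp\!\Big(O\big(\sqrt{H\log K\,\log(2N)}\big)\Big)\cdot\mathrm{poly}(N,|\mathcal A|,H,1/\varepsilon,\log(1/\delta))$$

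*(proof in Appendix A.4).*

The bounds do not depend on the number of observations. Every policy that the algorithm executes, including during training, acts without the state.

## 5 LOWER BOUNDS

We now show that other uses of the state cannot do substantially better. The *randomized Exponential Time Hypothesis* (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$.

An *$n$-item puzzle* consists of nonnegative integers $w_1,\dots,w_n,W$, with $\sum_iw_i<2^{2n}$ and $W<2^{2n}$, such that $\sum_iw_iy_i=W$ has exactly one solution $y^\circ\in\{0,1\}^n$.

**Lemma 5.1** (Puzzle Hardness). *Under rETH, there is $c_0>0$ such that no randomized algorithm with running time $O(2^{c_0n})$ solves every $n$-item puzzle with probability at least $1/8$ (proof in Appendix A.5).*

### 5.1 A CASCADE OF PUZZLES

Fix a puzzle and integers $m\ge2$ and $\kappa\ge8$. Let $g(y)$ be the fraction of the first $q\doteq4\kappa n^2$ primes that divide $\sum_iw_iy_i-W$. A nonzero integer of magnitude below $2^{2n}$ has fewer than $2n$ prime factors, so

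$$g(y^\circ)=1,\qquad0\le g(y)\le\frac1{2\kappa n}\quad\text{for }y\ne y^\circ.\tag{6}$$

Rewarding an action sequence $y$ by $g(y)$ would make the problem hard, but would not make the memory sufficient. After one mistake, the best continuation would follow the small fluctuations of $g$. We outweigh these fluctuations with a smaller copy of the puzzle, whose own fluctuations we outweigh with a still smaller copy, and so on.

Let $\operatorname{agr}(y,y')$ be the fraction of coordinates on which $y$ and $y'$ agree. Split a sequence of $mn$ binary actions into stages $y^1,\dots,y^m\in\{0,1\}^n$, and define

$$f(y^1,\dots,y^m)\doteq g(y^1)+\sum_{j=2}^m\kappa^{-(j-1)}g(y^j)\operatorname{agr}(y^{j-1},y^j)+\kappa^{-m}\operatorname{agr}(y^m,y^\circ).\tag{7}$$

We call the last term the *hint*. It is the only term whose definition requires knowing $y^\circ$.

**Lemma 5.2** (Cascade). *There is a POMDP with horizon $mn$, two actions, one observation, and at most $512\kappa^3n^8$ states in which each action sequence has expected return $f$. Moreover:*

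*(a) At every history, the unique optimal action is the corresponding bit of $y^\circ$. The one-state memory is therefore sufficient.*

*(b) With or without the hint, every $\frac12$-optimal policy plays $y^1=y^\circ$ with probability at least $\frac14$.*

*(c) The POMDP without the hint can be constructed from the puzzle in time $\mathrm{poly}(n,m,\kappa)$. The hint leaves the transitions unchanged and raises the mean reward at each of the last $n$ steps by at most $\kappa^{-m}/n$.*

*Proof.* Appendix A.6 gives the construction and verifies (c).

For (a), consider position $i$ of stage $j$. Let all earlier actions be arbitrary, and let all later actions agree with $y^\circ$. Change the current action from the wrong bit to $y^\circ_i$. Only two terms of Equation (7) are affected.

The first is the term containing $g(y^j)$. Before the change, $y^j\ne y^\circ$, so this term is at most $\kappa^{-j}/(2n)$ by Equation (6). Afterwards it is nonnegative.

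The second is the following term, which equals $\kappa^{-j}\operatorname{agr}(y^j,y^\circ)$, either because $y^{j+1}=y^\circ$ or because it is the hint. It increases by exactly $\kappa^{-j}/n$.

Hence $f$ strictly increases. Correcting any continuation from its last action backwards proves (a).

For (b), with or without the hint, $J^*\ge1$ and

$$f\le\mathbb 1[y^1=y^\circ]+\frac1{2\kappa n}+\frac1{\kappa-1}\le\mathbb 1[y^1=y^\circ]+\frac14 .$$

An expected return of at least $\frac12$ thus requires $\Pr(y^1=y^\circ)\ge\frac14$. □

### 5.2 TRADING EPISODES FOR TIME

Let $\mathcal M_H(\eta)$ be the class of POMDPs with horizon $H$, two actions, at most $H^{12}$ states, and an $\eta$-sufficient one-state memory. An algorithm *solves* a class if, on every member, it returns a $\frac12$-optimal policy with probability at least $\frac23$.

**Theorem 5.3** (Trade-Off Optimality). *Under rETH, there is $c>0$ with the following property. Let $m=m(k)\ge2$ be any polynomially bounded integer function computable in time $\mathrm{poly}(k)$, and let $H=mk$.*

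*(a) No asymmetric learner solves $\mathcal M_H(0)$ for all large $k$ using time $2^{ck}$ and at most $H^{H/k}/6$ episodes. This holds even if it may read the state while acting and knows all transition probabilities.*

*(b) No algorithm solves $\mathcal M_H(H^{-H/k})$ for all large $k$ in time $2^{ck}$, even if it is given an exact model of description length $\mathrm{poly}(H)$.*

*Proof.* Let $c=c_0/2$. Given a $k$-item puzzle, apply Lemma 5.2 with $n=k$ and $\kappa=H$. Since $k\le H/2$, there are at most $2H^{11}\le H^{12}$ states.

For (a), the POMDP with the hint belongs to $\mathcal M_H(0)$. Run the learner on the POMDP *without* the hint, which can be simulated from the puzzle, and enforce its time and episode limits. By Lemma 5.2(c), the two environments can be coupled so that each episode introduces a discrepancy with probability at most $H^{-m}$. The two runs therefore coincide with probability at least $5/6$.

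With probability at least $1/2$, the returned policy is thus $\frac12$-optimal for the POMDP with the hint. Executing its first stage yields $y^\circ$ with probability at least $1/4$. This solves the puzzle with probability at least $1/8$ in time $2^{ck}\mathrm{poly}(k)$, contradicting Lemma 5.1.

For (b), removing the hint lowers the value of every policy at every history by an amount in $[0,H^{-m}]$. The POMDP without the hint therefore belongs to $\mathcal M_H(H^{-m})$. Its exact model is computable from the puzzle, and Lemma 5.2(b) gives the same contradiction. □

### 5.3 RESULTS AND DISCUSSION

On $\mathcal M_H(\eta)$, Theorem 4.6 uses $2^k\mathrm{poly}(H)$ planning time and $H^{O(H/k)}$ episodes, and it enlarges $\eta$ by a factor of $H^{O(H/k)}$. Theorem 5.3 matches both the number of episodes and the error growth, up to constants in the exponents.

**Corollary 5.4** (The Value of Asymmetry). *The following hold for $\mathcal M_H(0)$. The lower bounds in (b) and (c) assume rETH and hold for infinitely many $H$.*

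*(a) Symmetric learners need $\Omega(2^H)$ episodes.*

*(b) The best running time of an asymmetric learner is $2^{\Theta(\sqrt{H\log H})}$.*

*(c) Polynomially many episodes suffice for an asymmetric learner, but any learner with such a budget needs time $2^{\Omega(H)}$.*

*Proof.* Part (a) is the standard combination lock [Krishnamurthy et al., 2016]. A hidden bit records whether all actions so far match a random secret sequence, and only a complete match is rewarded. The secret action is optimal at every history, so the one-state memory is sufficient. In $E$ episodes and one run of the returned policy, the secret is played with probability at most $(E+1)2^{-H}$. Solving the class requires this probability to be at least $1/3$.

The upper bounds in (b) and (c) follow from Theorem 4.6, with $k=H$ for (c).

For the lower bound in (b), take $m=\lceil k/\log_2k\rceil$ in Theorem 5.3. Then $H^m\ge2^k$ and $k=\Theta(\sqrt{H\log H})$. A learner running in time $2^{\min(c,1/2)k}$ also respects the episode limit for large $k$, so it cannot exist.

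For the lower bound in (c), take $m$ to be a constant larger than the degree of the episode budget. □

Two features of our setting are essential under rETH. First, sufficiency must extend beyond the optimal path. Without the hint, repeating $y^\circ$ is still optimal from the start, yet Theorem 5.3(b) with $m=2$ gives a $2^{\Omega(H)}$ lower bound from the exact model. Second, episodes must end. In the discounted setting of Baisero et al. [2022], the cascade can continue forever and needs no hint.

**Proposition 5.5** (Discounted Problems). *Consider discounted POMDPs with two actions, description length $\mathrm{poly}(1/(1-\gamma))$, and a given sufficient memory with $1/(1-\gamma)$ states. Under rETH, there is $c>0$ such that no algorithm finds a $\frac16$-optimal policy for all of them with probability $\frac23$ in time $O(2^{c/(1-\gamma)})$, even from the exact model (proof in Appendix A.7).*

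## 6 CONCLUSIONS

We studied episodic problems in which a given finite memory is enough to act optimally at every reachable history. With boundedly many actions and memory states and polynomially many hidden states, privileged information lowers the cost of learning from exponential in $H$ to exponential in $\sqrt{H\log H}$. Under rETH no algorithm does better. The exponential error growth of AAVI can be reduced by spending computation, and Block AAVI does so at the optimal rate, up to constants in the exponents.

The result is a worst-case characterization and does not give a polynomial-time method. Our learner is model-based, takes the memory as given, and returns a policy over short windows of memory states. Open questions include whether the dependence on $|\mathcal Z|$ is optimal, and whether a lower bound on nonzero action gaps permits polynomial time.

## A PROOFS

### A.1 PROOF OF LEMMA 4.2 (BLOCK PLANNING)

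Set $\hat P=0$ and $\hat R=0$ at unknown triples, and omit time indices. For each window $\omega$, define a measure $d_\omega$ as follows. For an initial window $z$, let $d_z$ be the restriction of $d$ to pairs with memory $z$. Let $d_{\omega az'}$ be the restriction of $\sum_xd_\omega(x)\hat P(\cdot\mid x,a)$ to pairs with memory $z'$.

From the longest windows to the shortest, compute

$$U(\omega,x,a)=\lambda\hat R(x,a)+\sum_{x'=(z',s')}\hat P(x'\mid x,a)\,U(\omega az',x',\sigma(\omega az')),$$

$$Q(\omega,a)=\sum_xd_\omega(x)U(\omega,x,a),\qquad\sigma(\omega)\in\operatorname*{argmax}_aQ(\omega,a).$$

At the last step of the block, $v(x')$ replaces the $U$ on the right. At the other steps, the definition of $d_{\omega az'}$ gives

$$Q(\omega,a)=\lambda\sum_xd_\omega(x)\hat R(x,a)+\sum_{z'}\max_{a'}Q(\omega az',a').$$

By induction, $\max_aQ(\omega,a)$ is the largest contribution to the objective from the subtree at $\omega$, so $\sigma$ is optimal.

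There are at most $|\mathcal Z|\sum_{i<k}K^i\le K^k$ windows at which an action is chosen. The same recursion with $\sigma$ held fixed computes $r^\sigma$ and $P^\sigma$. All numbers have a common denominator of polynomial bit length. □

### A.2 PROOF OF LEMMA 4.3 (REPLAY SPANNER)

We use the determinant method of Awerbuch and Kleinberg [2004], started from a small artificial basis. Maintain an invertible $N\times N$ matrix $Y$, initially $\xi I$.

The $i$-th coefficient of $v$ in the basis of rows of $Y$ is $(vY^{-1})_i$, a linear function of $v$. Its absolute value can be maximized over $\mathcal C$ with $2|\mathcal D|$ calls to Lemma 4.2. Whenever some $v\in\mathcal C$ has $|(vY^{-1})_i|>2$, replace row $i$ by $v$. This multiplies $|\det Y|$ by more than 2.

Every row has $\ell_1$ norm at most 1, so $|\det Y|\le1$ by Hadamard's inequality. There are therefore at most $N\log_2(1/\xi)$ replacements. At termination, all coefficients are at most 2 in absolute value. Let $\mathcal D'$ contain the rows taken from $\mathcal C$. The remaining rows have norm $\xi$, so together they contribute a vector $w$ with $\|w\|_1\le2N\xi$. □

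### A.3 PROOF OF LEMMA 4.5 (EXPLORATION CERTIFICATE)

Consider the *truncated process*, which has the true initial law, transitions, and rewards, but escapes at unknown triples. Fix a block policy. The laws of the surviving paths $(x_0,\dots,x_t)$ in the model and in the truncated process differ by at most $(t+1)\rho$ in $\ell_1$. Indeed, they start within $\rho$, and each step adds at most $\rho$.

Since $(H+1)\rho\le\xi/2$, the two escape probabilities differ by at most $\xi/2$, and so do the two expected rewards at each step. The escape probability of the truncated process is the true probability of visiting an unknown triple. This proves (a).

For (b), let $p_j^\pi\in[0,1]^{\mathcal X}$ be the model's probability of escaping from the start of block $j$ onwards under a block policy $\pi=(\sigma_0,\dots,\sigma_{L-1})$. Then $p_L^\pi=0$ and

$$p^\pi_j=e^{\sigma_j}+P^{\sigma_j}p^\pi_{j+1}.$$

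Let $F_j$ be the maximum of $dp_j^\pi$ over $d\in\mathcal D_j$ and all $\pi$, with $F_j=0$ if $j=L$ or $\mathcal D_j$ is empty. The hypothesis $de^\sigma\le\xi$ and Equation (3) give

$$F_j\le\xi+2NF_{j+1}+2N\xi,\qquad\text{so}\qquad F_0\le\frac{2N+1}{2N-1}\Lambda\xi\le3\Lambda\xi .$$

Every block policy thus visits an unknown triple with true probability at most $3\Lambda\xi+\xi/2$. Truncation changes its return by at most $H$ times that probability. Hence

$$|\hat J(\pi)-J(\pi)|\le H\xi/2+H(3\Lambda\xi+\xi/2)\le4H\Lambda\xi.\qquad\square$$

### A.4 PROOF OF THEOREM 4.6 (SUBEXPONENTIAL LEARNING)

**Accuracy** The process on $\mathcal X$ is Markov, and the algorithm's policies depend only on memory states and actions. We may therefore draw in advance an independent sequence of outcomes $(r,x')$ for each triple, revealing one at each visit. The estimates use the first $M$ outcomes.

Including $\hat b$, there are at most $3N^2|\mathcal A|H$ estimated numbers. By Hoeffding's inequality, each has error above $\rho/N$ with probability at most $2\exp(-2M\rho^2/N^2)$. With probability at least $1-\delta/2$, every model that the algorithm forms is accurate.

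**Optimality** If the algorithm halts with an accurate model, Lemma 4.5(b) and Theorem 4.4 give

$$J^*-J(\hat\pi)\le3\Lambda\eta+24H\Lambda^2\xi+H\Lambda^2\xi=3\Lambda\eta+\varepsilon .$$

**Episodes** At most $T\doteq N|\mathcal A|HM$ exploration episodes can visit an unknown triple. Let $I_i=1$ if exploration episode $i$ does so, or if before that episode the algorithm has halted or its current model is inaccurate. Otherwise let $I_i=0$.

By Lemma 4.5(a), $I_i$ has conditional mean at least $\xi/2$ given the past. The sum of the first $\lceil16T/\xi\rceil$ indicators therefore stochastically dominates a binomial variable with mean at least $8T$. By the Chernoff bound, it exceeds $T$ with probability at least $1-e^{-T}\ge1-\delta/2$. If all models are also accurate, the algorithm must have halted. Substituting $M$ and $\xi$ gives the stated bound.

**Time** Steps 3 and 4 run at most $N|\mathcal A|H+1$ times, since every repetition makes a new triple known. Each run makes polynomially many calls to Lemma 4.2. For step 4, note that maximizing $de^\sigma$ is the same as maximizing $dP^\sigma(-\mathbf 1)$. All inputs have polynomial bit length, because the estimates have denominator $M$, each occupancy involves at most $H+1$ estimated factors, and $\log\Lambda\le H\log(2N)$.

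Finally, choose $k=\min\{H,\lceil\sqrt{H\log(2N)/\log K}\rceil\}$ and write $D=\sqrt{H\log K\log(2N)}$. Then $k\log K\le D+\log K$ and $L\log(2N)\le D+\log(2N)$, which gives the total time. □

### A.5 PROOF OF LEMMA 5.1 (PUZZLE HARDNESS)

We use two published results.

- Calabro et al. [2008]: if satisfiability of 3-CNFs with at most one satisfying assignment can be decided in randomized time $O(2^{\alpha\nu})$ for every $\alpha>0$, then so can 3-SAT.
- Impagliazzo et al. [2001]: for each $\alpha>0$ there is $C$ such that any 3-CNF on $\nu$ variables can be written, in time $2^{\alpha\nu}\mathrm{poly}(\nu)$, as an equivalent disjunction of at most $2^{\alpha\nu}$ 3-CNFs on the same variables, each with at most $C\nu$ clauses.

If the original formula has at most one satisfying assignment, so does each formula in the disjunction.

Apply the textbook reduction to subset sum to each of them. It uses decimal numbers with one digit per variable and one per clause. Each literal gives an item with a 1 in the digit of its variable and in the digit of each clause containing it. Each clause gives two further items, with 1 and 2 in its digit. The target has 1 in each variable digit and 4 in each clause digit.

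No carries occur. A solution must choose one literal per variable and make between one and three literals true in each clause, which determines the further items uniquely. Solutions thus correspond bijectively to satisfying assignments. There are $n\le2(1+C)\nu$ items, and all sums are below $10^{n/2}<2^{2n}$.

Suppose the lemma fails for every $c_0$. Given $\alpha$, take $c_0=\alpha/(2+2C)$. Run the assumed algorithm a constant number of times on each instance, enforcing its time limit and checking its answers. This decides the original formula with bounded error in time $2^{2\alpha\nu}\mathrm{poly}(\nu)$. Since $\alpha$ is arbitrary, this contradicts rETH. □

### A.6 CONSTRUCTION FOR LEMMA 5.2 (CASCADE)

The hidden state holds a prime $p$, a residue $\theta$ modulo $p$, and two registers $(i,v)$ and $(i',v')$ in $\{1,\dots,n\}\times\{0,1\}$.

At the start of each stage, the first register takes the previous contents of the second; in stage 1 it is set to $(1,0)$. Then $p$ is drawn uniformly from the first $q$ primes, $i'$ is drawn uniformly and independently, and $\theta$ and $v'$ are set to 0.

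Action $a$ at position $\ell$ of a stage adds $w_\ell a$ to $\theta$. If $\ell=i$, it replaces $v$ by $v\oplus a$. If $\ell=i'$, it sets $v'=a$.

At the last position of stage $j$, the reward is Bernoulli with mean

$$\kappa^{-(j-1)}\,\mathbb 1[\theta\equiv W \bmod p]\,\mathbb 1[v=0],$$

evaluated after these updates, with the last factor omitted for $j=1$. The two indicators are independent and have expectations $g(y^j)$ and $\operatorname{agr}(y^{j-1},y^j)$. All other mean rewards are zero. This realizes Equation (7) without the hint, and does not use $y^\circ$.

To add the hint, raise the mean reward at position $\ell$ of stage $m$ by $\kappa^{-m}/n$ whenever the action equals $y^\circ_\ell$. Since $m\ge2$, all means remain at most 1.

The $q$-th prime is at most $2q^2$, so there are at most $q\cdot2q^2\cdot(2n)^2=512\kappa^3n^8$ states. All parameters are rationals of polynomial bit length. □

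### A.7 PROOF OF PROPOSITION 5.5 (DISCOUNTED PROBLEMS)

Given an $n$-item puzzle with $n\ge2$, set $\gamma=1-1/n$ and use $q=16n^2$ primes, so that $g(y)\le1/(8n)$ for $y\ne y^\circ$. Repeat the stages of Appendix A.6 forever, omitting the hint and the factors $\kappa^{-(j-1)}$. To make the POMDP stationary, add to its state the position within the stage and a flag for the first stage. The memory counts the position modulo $n$.

The discounted return is

$$\gamma^{n-1}\Big(g(y^1)+\sum_{j\ge2}\gamma^{n(j-1)}g(y^j)\operatorname{agr}(y^{j-1},y^j)\Big).$$

Consider the memory policy that repeats $y^\circ$. As in Lemma 5.2(a), after any history, a single deviation from it in stage $j$ changes the bracket by at most

$$\gamma^{n(j-1)}\Big(\frac1{8n}-\frac{\gamma^n}{n}\Big)<0,$$

because $\gamma^n\ge1/4$. Its value therefore satisfies the Bellman optimality equation at every history, and the memory is sufficient.

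From the start, this policy maximizes every term of the return. Any sequence with $y^1\ne y^\circ$ loses at least $\gamma^{n-1}(1-1/(8n))\ge15/(16e)>1/3$. A $\frac16$-optimal policy therefore plays $y^1=y^\circ$ with probability at least $1/2$. The exact model is computable from the puzzle in polynomial time, so Lemma 5.1 gives the claim with $c=c_0/2$. □
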